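\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LC}{\mathcal{LC}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{The Least-core and Nucleolus of Threshold Matching Games on General Graphs with Unit or Bounded Integer Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
The least-core and the nucleolus describe the most stable ways to share the profit of a cooperative game. In a threshold cardinality matching game (TCMG), the players are the vertices of a graph, and a coalition wins if it contains a matching with $T$ edges. Fang, Li, Sun, Zhang and Zhang computed the nucleolus in polynomial time on bipartite graphs and on graphs with a perfect matching, and conjectured an extension to general graphs. We give a combinatorial algorithm that finds the nucleolus with $O(nm+n^2\log n)$ arithmetic operations on every graph with $n$ vertices and $m$ edges, for every $T$ up to the matching number $\nu$. For $T<\nu$ we describe the least-core by $O(n+m)$ constraints and determine exactly which thresholds have the same nucleolus. All thresholds below $2\nu/3$ do, but the largest number of distinct nucleoli on one graph is $\Theta(n^{2/3})$. Finally, for threshold matching games with edge weights in $\{1,\dots,W\}$, we compute the least-core and the nucleolus on every graph in time $n^{O(W)}$, which is polynomial for fixed $W$.
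\end{abstract}

\section{Introduction}

A group of agents stays together only if its profit is shared so that no subgroup has much reason to leave. The \emph{core} consists of the allocations under which no subgroup gains by leaving. When it is empty, the \emph{least-core} minimizes the largest gain, and the \emph{nucleolus}~\cite{Sch} selects one allocation by minimizing all gains lexicographically. These definitions involve exponentially many coalitions, so efficient algorithms must use the structure of the game. Such algorithms are known, for example, for spanning connectivity games~\cite{ALPS} and matroid packing games~\cite{LXCF}, and, in pseudo-polynomial time, for weighted voting games~\cite{Pas}.

In a matching game, a coalition earns the largest weight of a matching that it contains. Solymosi and Raghavan~\cite{SR} computed the nucleolus on bipartite graphs. Kern and Paulusma~\cite{KP} treated unit weights, and Bir\'o, Kern and Paulusma~\cite{BKP} treated games with a nonempty core. K\"onemann, Pashkovich and Toth~\cite{KPT} solved the general case. See~\cite{Sur} for a survey.

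Threshold matching games, studied by Aziz, Brandt and Harrenstein~\cite{ABH}, behave differently. Here a coalition earns $1$ if it contains a matching of weight at least $T$, and $0$ otherwise. With unrestricted weights, the least-core and the nucleolus are NP-hard to compute~\cite{ABH}. The work closest to ours is that of Fang, Li, Sun, Zhang and Zhang~\cite{Fang} on unit weights. They solved the least-core problem by the ellipsoid method. They computed the nucleolus by sequential linear programs when $T$ is constant, when the graph is bipartite, and when it has a perfect matching. In the last two cases the key fact is that all thresholds giving an empty core have the same nucleolus. They conjectured that their approach extends to general graphs. To our knowledge, the general case has remained open.

In this paper we settle the general case and go on to weighted graphs. Let the graph have $n$ vertices, $m$ edges and matching number $\nu$. Firstly, for unit weights and $T<\nu$, we give a formula for the least-core value and describe the least-core by $O(n+m)$ constraints (Theorem~\ref{thm:lc}). Secondly, for unit weights and all $1\le T\le\nu$, we compute the nucleolus with $O(nm+n^2\log n)$ arithmetic operations, without a linear programming solver (Theorem~\ref{thm:main}). Thirdly, we show that independence of the threshold fails on general graphs, and determine exactly how. Two thresholds below $\nu$ have the same nucleolus if and only if an explicit convex function has no breakpoint in a corresponding interval (Theorem~\ref{thm:phase}). The largest possible number of distinct nucleoli is $\Theta(n^{2/3})$ (Theorem~\ref{thm:count}). Lastly, for edge weights in $\{1,\dots,W\}$, a separate exchange argument gives the least-core and the nucleolus in time $n^{O(W)}$ (Theorem~\ref{thm:weighted}).

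Several of our tools come from earlier work. The Gallai-Edmonds decomposition was applied to least-cores in~\cite{KP,Fang}. Our random matching is related to the lotteries of Roth, S\"onmez and \"Unver~\cite{RSU} and to the theory of the matchable set polytope~\cite{BP,CG}. Heights in a partial order determine the nucleolus in~\cite{ALPS,BB,XF,LXCF}; here they determine part of it, and the minimum-balance algorithm of Young, Tarjan and Orlin~\cite{YTO} supplies the rest. Doubling variables to turn sums into differences is standard, see~\cite{BKP,AC}. The weighted argument is in the spirit of the proximity theorems of Eisenbrand, Rohwedder and W\k{e}grzycki for matroids~\cite{ERW}.

Section~\ref{sec:pre} gives the definitions. Sections~\ref{sec:lc} and~\ref{sec:nuc} treat the least-core and the nucleolus for unit weights, and Section~\ref{sec:dep} studies their dependence on the threshold. Section~\ref{sec:w} treats bounded weights.

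\section{Preliminary and Definition}\label{sec:pre}

\subsection{Cooperative Game Theory}

A \emph{simple game} $\Gamma=(V,v)$ has a monotone value function $v:2^V\to\{0,1\}$ with $v(\emptyset)=0$ and $v(V)=1$. A coalition $S$ is \emph{winning} if $v(S)=1$ and \emph{losing} otherwise. In all our games single players lose. Hence the \emph{imputations} are the vectors $x\ge0$ with $x(V)=1$, where $x(S)=\sum_{i\in S}x_i$. The \emph{excess} of $S$ is $x(S)-v(S)$. Put
\[
\delta=\max_{x\text{ imputation}}\ \min_{S\text{ winning}}x(S).
\]
The \emph{least-core} $\LC(\Gamma)$ is the set of maximizers, and its \emph{value} is $\delta-1$. The \emph{nucleolus} $\eta(\Gamma)$ is the unique imputation whose list of excesses, sorted nondecreasingly, is lexicographically largest~\cite{Sch}. It lies in $\LC(\Gamma)$. A \emph{veto player} is one contained in every winning coalition.

\begin{proposition}[\cite{EGGW}]\label{prop:veto}
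The core of a simple game is nonempty exactly when there is a veto player. In that case the nucleolus divides the profit equally among the veto players.
\end{proposition}

We handle lexicographic maxima by pairwise comparisons. For a finite family $\mathcal B$ of affine functions on a convex set $P$, and $x,y\in P$, let
\[
\mu(x,y)=\min\{\psi(x):\psi\in\mathcal B,\ \psi(x)\ne\psi(y)\},
\]
with $\min\emptyset=\infty$. We say that the functions in this minimum \emph{change}. Call $x$ the \emph{center} of $P$ for $\mathcal B$ if $\mu(x,y)>\mu(y,x)$ for all $y\in P\setminus\{x\}$. Common entries can be cancelled when sorted lists are compared. So a center is the unique lexicographic maximizer of the sorted values of $\mathcal B$. In particular, it maximizes the smallest value. The next lemma is a form of the standard arguments of~\cite{Koh,GGZ}.

\begin{lemma}\label{lem:center}
Suppose $\Gamma$ has no veto player. Let $\mathcal B$ be a finite family of affine functions such that, on $\LC(\Gamma)$,
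\begin{enumerate}
\item each member of $\mathcal B$ is zero or equals $x(S)-\delta$ for some winning $S$;
\item for each winning $S$, the function $x(S)-\delta$ is a sum of members of $\mathcal B$, with repetitions allowed.
\end{enumerate}
Then $\eta(\Gamma)$ is the center of $\LC(\Gamma)$ for $\mathcal B$.
\end{lemma}

\begin{proof}
Let $y\in\LC(\Gamma)$ differ from $\eta=\eta(\Gamma)$, and first define $\mu$ using all excesses. If $\mu(\eta,y)\le\mu(y,\eta)$, then every changing excess is greater than $\mu(\eta,y)$ at $(\eta+y)/2$. This point would be lexicographically better than $\eta$. Hence $\mu(\eta,y)>\mu(y,\eta)$.

The excess of some winning coalition $V\setminus\{i\}$ changes. Winning coalitions have nonpositive excess and losing ones have nonnegative excess. So both minima are attained by winning coalitions, and the inequality holds for the functions $x(S)-\delta$ with $S$ winning. By condition 1, the members of $\mathcal B$ are nonnegative, and each changing member is one of these functions. By condition 2, each changing function $x(S)-\delta$ has a changing summand in $\mathcal B$, which is no larger. Thus $\mathcal B$ gives the same two minima.\qed
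\end{proof}

\subsection{Threshold Matching Games}

Let $G=(V,E)$ be a simple graph with $n$ vertices, $m\ge1$ edges and matching number $\nu$. Given positive edge weights $w$, let $\omega(S)$ be the largest weight of a matching in $G[S]$. For $0<T\le\omega(V)$, the \emph{threshold matching game} (TMG) is the simple game in which $S$ wins if $\omega(S)\ge T$. With unit weights and an integer $1\le T\le\nu$, it is the \emph{threshold cardinality matching game} (TCMG) $\Gamma^T$. If $T<\nu$, then $\Gamma^T$ has no veto player.

We write $V(M)$ for the set of vertices covered by a matching $M$, and $x(e)=x_i+x_j$ for $e=ij$. Also $a^+=\max\{a,0\}$.

\subsection{Gallai-Edmonds Decomposition}

Consider the vertices missed by at least one maximum matching. Let $\D$ be the set of components of the subgraph that they induce. Let $A$ be the set of other vertices adjacent to them, and let $C$ be the set of remaining vertices. Put $k_D=(|D|-1)/2$ for $D\in\D$.

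\begin{lemma}[Gallai-Edmonds, see~\cite{LP}]\label{lem:ge}
\begin{enumerate}
\item For $D\in\D$ and $i\in D$, the graph $D-i$ has a perfect matching $M_{D,i}$.
\item $G[C]$ has a perfect matching $M_C$.
\item Every nonempty $A'\subseteq A$ is adjacent to more than $|A'|$ members of $\D$.
\item $\nu=|C|/2+|A|+\sum_Dk_D$; equivalently, $n-2\nu=|\D|-|A|$.
\end{enumerate}
\end{lemma}

The decomposition and $M_C$ can be found in time $O(nm)$ by Edmonds' algorithm~\cite{LP,GT}. Let $\D_1=\{D\in\D:k_D>0\}$. An edge is \emph{inner} if it lies inside a member of $\D$, and \emph{outer} otherwise. An outer edge has at least one end in $A\cup C$. For a matching $M$, let $m_D(M)\le k_D$ be the number of its edges inside $D$.

\section{Least-core of TCMG}\label{sec:lc}

\subsection{A Parametric Deficiency}

For $\cS\subseteq\D$, let $N(\cS)\subseteq A$ be its set of neighbors, $d(\cS)=|\cS|-|N(\cS)|$ and $k(\cS)=\sum_{D\in\cS}k_D$. For $t\ge0$ define
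\[
H(t)=\max_{\cS\subseteq\D}\bigl(d(\cS)-2t\,k(\cS)\bigr),\qquad
\delta_t=\frac1{1+t},\qquad
\tau(t)=\frac{n-H(t)}{2(1+t)}.
\]
The function $H$ is nonnegative, convex and piecewise linear.

Every matching misses at least $d(\cS)$ vertices, so $n-d(\cS)\ge2\nu\ge2k(\cS)$. Hence $\tau$ is the minimum of the functions $(n-d(\cS)+2tk(\cS))/(2+2t)$, each of which is strictly decreasing or identically $\nu$. Also $\tau(0)=\nu$ and $\tau(t)\to0$ as $t\to\infty$. So for $1\le T<\nu$ there is a unique $t_T>0$ with $\tau(t_T)=T$. If $\cS$ attains $H(t_T)$, then $d(\cS)\ge0$ and
\begin{equation}\label{eq:t}
t_T=\frac{n-d(\cS)-2T}{2T-2k(\cS)},
\end{equation}
where the numerator and the denominator belong to $\{1,\dots,n\}$.

An \emph{assignment} is a nonnegative function $f$ on the edges between $A$ and the members of $\D$, with total $1$ at each vertex of $A$ and total $1-u_D\le1$ at each $D\in\D$. Since $\sum_{D\in\cS}u_D\ge d(\cS)$ for all $\cS$, we have
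\[
\sum_{D\in\D}(u_D-2tk_D)^+\ge H(t).
\]
Call $f$ \emph{$t$-optimal} if equality holds.

\begin{lemma}\label{lem:flow}
For $t>0$, two maximum flow computations give $H(t)$ and a $t$-optimal assignment. Moreover, some $t$-optimal assignment has $u_D>0$ for all $D\in\D_1$.
\end{lemma}

\begin{proof}
Join a source to each $D\in\D$ with capacity $b_D=(1-2tk_D)^+$. Direct the edges from $\D$ to $A$ with infinite capacity, and join each vertex of $A$ to a sink with capacity $1$. The minimum cut has capacity
\[
b(\D)-\max_{\cS}\bigl(b(\cS)-|N(\cS)|\bigr)=b(\D)-H(t),
\]
since components with $b_D=0$ can be dropped from $\cS$. Take a maximum flow, and let $q_D\le b_D$ be its value on the arc into $D$. Raise all source capacities to $1$ and augment to a maximum flow without decreasing the flow on any source arc. By Lemma~\ref{lem:ge}(3) and Hall's theorem, the result saturates $A$, so it is an assignment. It satisfies $(u_D-2tk_D)^+\le b_D-q_D$. Summing shows that it is $t$-optimal.

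Suppose $u_D=0$ for some $D\in\D_1$. Call $D''$ a successor of $D'$ if some vertex of $A$ has an edge of positive value to $D'$ and an edge to $D''$. Let $\cS$ consist of $D$ and the components reachable from it through successors. Let $A'\ne\emptyset$ be the set of vertices with a positive edge to $\cS$. All components adjacent to $A'$ lie in $\cS$, so $|\cS|>|A'|\ge\sum_{D'\in\cS}(1-u_{D'})$. Hence some $D^*\in\cS$ has $u_{D^*}>0$. At each step of a chain from $D$ to $D^*$, move a small amount $\varepsilon\le2tk_D$ from the positive edge to the other edge. This raises $u_D$ to $\varepsilon$, lowers $u_{D^*}$ while keeping it positive, and preserves $t$-optimality. Repeat as needed.\qed
\end{proof}

\subsection{Least-core}

Consider pairs $(x,\lambda)\in\mathbb R^V\times\mathbb R$ in which $x$ has a constant value $x_D$ on each $D\in\D$. The \emph{slacks} of such a pair are
\[
x_i\quad(i\in V),\qquad
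\sigma_e=x(e)-\lambda\quad(e\text{ outer}),\qquad
\sigma_D=\lambda-2x_D\quad(D\in\D_1).
\]
Let $\K$ be the cone of pairs whose slacks are all nonnegative. For real $s$, put $\varphi_s(x,\lambda)=\lambda s-\sum_{D\in\D_1}k_D\sigma_D$. If $M$ is a matching and $S\supseteq V(M)$, then summing over the edges of $M$ gives
\begin{equation}\label{eq:id}
x(S)-\varphi_{|M|}
=\sum_{i\in S\setminus V(M)}x_i+\sum_{e\in M\text{ outer}}\sigma_e
+\sum_{D\in\D_1}\bigl(k_D-m_D(M)\bigr)\sigma_D .
\end{equation}

Fix $t>0$ and any $t$-optimal assignment $f$. Let $F$ be the union of $M_C$ and the support of $f$, and let
\[
\D^+=\{D:u_D>2tk_D\},\qquad \D^-=\{D:u_D<2tk_D\}\subseteq\D_1 .
\]
By integrality of the bipartite matching polytope, $f$ is the expectation of a random matching that covers $A$ and enters each $D$ at most once. We build a random matching $R$ of $G$ in two steps.
\begin{enumerate}
\item With probability $\delta_t$, take this random matching together with $M_C$. Otherwise take no outer edge.
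\item Treat the components $D$ independently. If an edge from step 1 enters $D$ at $i$, add $M_{D,i}$. Otherwise, with probability $\pi_D$ add $M_{D,i}$ for a uniformly random $i\in D$, and with probability $1-\pi_D$ add nothing.
\end{enumerate}
Let $\rho_i$ be the probability that $R$ covers $i$. It equals $\delta_t$ on $A\cup C$. For $i\in D$,
\[
\rho_i=\delta_t(1-u_D)+\bigl(1-\delta_t(1-u_D)\bigr)\pi_D\frac{2k_D}{|D|}.
\]
With $\pi_D=1$ this gives $|D|(\delta_t-\rho_i)=\delta_t(u_D-2tk_D)$. We take $\pi_D=1$ for $D\notin\D^-$. For $D\in\D^-$ we take the value $\pi_D\in[0,1)$ that makes $\rho_i=\delta_t$; it is positive if $u_D>0$. Then $\rho_i\le\delta_t$ for all $i$, with strict inequality exactly on the members of $\D^+$. By $t$-optimality, $\sum_i\rho_i=\delta_t(n-H(t))$, that is, $\mathbb E|R|=\tau(t)$.

Taking expectations in~\eqref{eq:id} with $M=R$ and $S=V(R)$ yields
\[
\delta_tx(V)-\varphi_{\tau(t)}
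=\sum_i(\delta_t-\rho_i)x_i+\sum_{e\in F}\Pr[e\in R]\,\sigma_e
+\sum_{D\in\D^-}\bigl(k_D-\mathbb E\,m_D(R)\bigr)\sigma_D .
\]
The coefficients in the last two sums are positive. Multiply the left side by $1+t$. We conclude that
\begin{equation}\label{eq:g}
g_t(x,\lambda)=x(V)-\frac{\lambda}{2}\bigl(n-H(t)\bigr)+(1+t)\sum_{D\in\D_1}k_D\sigma_D
\end{equation}
is nonnegative on $\K$. Its zero set $\K_t\subseteq\K$, which does not depend on $f$, is given by
\begin{equation}\label{eq:face}
x_D=0\ \ (D\in\D^+),\qquad \sigma_e=0\ \ (e\in F),\qquad \sigma_D=0\ \ (D\in\D^-).
\end{equation}

For $\cS\subseteq\D$, let $y^{\cS}$ equal $0$ on the members of $\cS$, $2$ on $N(\cS)$, and $1$ elsewhere. Then $(y^{\cS},2)\in\K$, and substitution gives
\begin{equation}\label{eq:y}
y^{\cS}(V)=n-d(\cS)-2k(\cS),\qquad
g_t(y^{\cS},2)=H(t)-\bigl(d(\cS)-2tk(\cS)\bigr).
\end{equation}

\begin{theorem}\label{thm:lc}
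Let $G$ be any graph, $1\le T<\nu$ and $t=t_T$. Then
\begin{enumerate}
\item the value of $\LC(\Gamma^T)$ is $\frac1{1+t}-1$;
\item $x\in\LC(\Gamma^T)$ if and only if $x(V)=1$ and $(x,\lambda)\in\K_t$ for some $\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\cS$ attains $H(t)$, then $(y^{\cS},2)\in\K_t$ by~\eqref{eq:y}, and $y^{\cS}(V)=(1+t)(2T-2k(\cS))>0$ by~\eqref{eq:t}. So $\K_t$ contains pairs with $x(V)=1$. Each such pair has $\varphi_T=\delta_t$, and by~\eqref{eq:id} it pays every winning coalition at least $\delta_t$.

Conversely, let $x$ be an imputation that pays every winning coalition at least $\delta_t$. Let $c_j$ be the minimum of $x(V(M))$ over matchings of size $j$. Two matchings of sizes $j-1$ and $j+1$ can be switched along an augmenting path of their symmetric difference to give two matchings of size $j$. Hence $2c_j\le c_{j-1}+c_{j+1}$. So there is a $\lambda$ for which $c_T-\lambda T$ is the minimum of the reduced cost $x(V(M))-\lambda|M|$ over all matchings.

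Construct $R$ from a $t$-optimal assignment with $u_D>0$ on $\D_1$. Then
\[
\delta_t-\lambda T\le c_T-\lambda T\le\mathbb E\bigl[x(V(R))-\lambda|R|\bigr]\le\delta_t-\lambda T .
\]
Thus $c_T=\delta_t$, which proves part 1. Moreover, every outcome of $R$ with positive probability has minimum reduced cost.

All $\pi_D$ are positive and $\delta_t<1$. So these outcomes include $\bigcup_DM_{D,i_D}$ for every choice of vertices $i_D\in D$. Varying one $i_D$ shows that $x$ is constant on $D$. Deleting an edge inside $D\in\D_1$ shows that $\sigma_D\ge0$. Any outer edge $e$ can be added to such an outcome for a suitable choice of the $i_D$, so $\sigma_e\ge0$. Hence $(x,\lambda)\in\K$. Finally, these outcomes have reduced cost $-\sum_{D\in\D_1}k_D\sigma_D=\delta_t-\lambda T$. This says that $\varphi_T=\delta_tx(V)$, so $(x,\lambda)\in\K_t$.\qed
\end{proof}

We record two further consequences of the construction. Let $L=k(\D\setminus\D^-)$.

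\begin{lemma}\label{lem:L}
Let $1\le T<\nu$ and $t=t_T$. Then $L<T$. On $\K_t$, the number $\lambda$ is a linear function of $x$. It equals $\min_{e\text{ outer}}x(e)$ if $A\cup C\ne\emptyset$, and $2\max_{D\in\D_1}x_D$ otherwise.
\end{lemma}

\begin{proof}
We have $T=\mathbb E|R|=L+\delta_t(|A|+|C|/2)+\sum_{D\in\D^-}\mathbb E\,m_D(R)$. If $A\cup C\ne\emptyset$, then $T>L$ and $F\ne\emptyset$, and $\lambda=x(e)$ for every $e\in F$. Otherwise $\nu=k(\D)$, so $T<\nu$ forces $\D^-\ne\emptyset$. For $D\in\D^-$ we then have $u_D=1$ and $\pi_D>0$. So again $T>L$, and $\lambda=2x_D$. The two formulas follow because the slacks are nonnegative.\qed
\end{proof}

\section{TCMG on General Graphs}\label{sec:nuc}

Until the proof of Theorem~\ref{thm:main}, fix $1\le T<\nu$, $t=t_T$ and a $t$-optimal assignment. By Theorem~\ref{thm:lc} and Lemma~\ref{lem:L}, we may identify $\LC(\Gamma^T)$ with $\{(x,\lambda)\in\K_t:x(V)=1\}$. We first replace the coalitions by the slacks, and then optimize the slacks on a digraph.

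\subsection{Reduction to the Slacks}

\begin{lemma}\label{lem:slack}
$\eta(\Gamma^T)$ is the center of $\LC(\Gamma^T)$ for the family of slacks.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:center}. On the least-core $\varphi_T=\delta$, so~\eqref{eq:id} gives condition 2. For condition 1, it suffices to realize each slack not listed in~\eqref{eq:face} as the right side of~\eqref{eq:id} with $|M|=T$.

Take a matching $M^*$ of size $\nu$ with all outer edges in $F$ and with $k_D$ edges inside every $D$. It exists because the support of $f$ contains a matching of $A$ into distinct components. To \emph{expose} $i\in A\cup C$, delete the edge covering it, if any. To expose $i\in D$, delete the outer edge entering $D$, if any, and replace the edges inside $D$ by $M_{D,i}$. Either operation loses at most one edge and preserves all $m_D$. Starting from $M^*$, proceed as follows.
\begin{itemize}
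\item For $x_i$: expose $i$, and use $S=V(M)\cup\{i\}$.
\item For $\sigma_e$: expose both ends of $e$, add $e$, and use $S=V(M)$. This is possible since at most one end lies outside $A\cup C$.
\item For $\sigma_D$: delete one edge inside $D$, and use $S=V(M)$.
\end{itemize}
In each case the right side of~\eqref{eq:id} equals the desired slack on $\K_t$, and $|M|\ge\nu-1\ge T$. Call an edge removable if it belongs to $F$ or lies inside a member of $\D^-$. By~\eqref{eq:face}, deleting a removable edge from $M$ and its ends from $S$ does not change the right side of~\eqref{eq:id}. At most $L+1\le T$ edges of $M$ are not removable. So we can reach $|M|=T$.\qed
\end{proof}

The least-core and the slacks have explicit descriptions of size $O(n+m)$. Thus the usual sequence of linear programs~\cite{MPS,KP} already finds the nucleolus in polynomial time. The rest of this section avoids these programs.

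\subsection{A Combinatorial Algorithm}

Let $U=A\cup C\cup\D$. For $i\in V$, let $[i]\in U$ be $i$ itself or the member of $\D$ containing $i$. Take two nodes $z$ and $\bar z$ for each $z\in U\cup\{o\}$, where $o$ is a new symbol, and set $\bar{\bar z}=z$. The \emph{mirror} of an arc $z\to z'$ is $\overline{z'}\to\bar z$. Each slack contributes the following arc and its mirror:
\[
x_i:\ o\to[i],\qquad \sigma_{ij}:\ \overline{[j]}\to[i],\qquad \sigma_D:\ D\to\bar D .
\]
For the slacks listed in~\eqref{eq:face}, add the reverses of these arcs as well.

A \emph{potential} is a real function $p$ on the nodes with $p(o)=0$. Its \emph{increment} on $z\to z'$ is $p(z')-p(z)$. It is \emph{monotone} if all increments are nonnegative, and \emph{symmetric} if $p(z)+p(\bar z)=p(\bar o)$ for all $z$. The formulas $x_i=p([i])$ and $\lambda=p(\bar o)$ identify the symmetric monotone potentials with $\K_t$, and the increments with the slacks.

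Every node is reachable from $o$. This is clear for $z\in U$. If an edge of $F$ joins $z$ to $z'$, then there is an arc $z'\to\bar z$. If $z\in\D_1$, then there is an arc $z\to\bar z$. One of these two cases occurs because $G$ has an edge, so $\bar o$ is reachable through an arc $\bar z\to\bar o$. Any remaining $z\in U$ is a singleton component with $u_z=1$. It belongs to $\D^+$, so there is an arc $\bar o\to\bar z$. By mirror symmetry, every node also reaches $\bar o$.

Monotone potentials are constant on strongly connected components. Contract these components and delete loops. This gives an acyclic digraph $Q$, again with mirror symmetry, and from now on potentials are defined on $Q$. We name a node of $Q$ by any of its members. Since $\K_t$ contains a pair with $x\ne0$, we have $o\ne\bar o$ in $Q$. Let $h(z)$ be the largest number of arcs on a path from $o$ to $z$ in $Q$, and let $\ell=h(\bar o)\ge1$.

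Call $D\in\D_1$ \emph{low} if $D\ne\bar D$ in $Q$. Low components do not belong to $\D^-$. The other members of $\D_1$ have $\sigma_D=0$ on $\K_t$. Hence, on $\K_t$,
\begin{equation}\label{eq:norm}
\delta\,x(V)=\varphi_T=\beta\,p(\bar o)+\sum_{D\text{ low}}2k_D\,p(D),
\qquad \beta=T-\sum_{D\text{ low}}k_D\ge T-L>0 .
\end{equation}
The total payoff therefore depends only on $p(\bar o)$ and the low components, with positive coefficients. Call a potential \emph{pinned} if
\[
p(o)=0,\quad p(\bar o)=\ell,\quad\text{and}\quad p(D)=h(D),\quad p(\bar D)=\ell-h(D)\ \text{ for all low }D.
\]

\begin{lemma}\label{lem:p0}
A symmetric pinned potential $p^0$ with all increments at least $1$ exists and can be found in linear time.
\end{lemma}

\begin{proof}
Let $Z$ be the set of nodes from which $o$ or a low component is reachable. We claim that $Z$ is disjoint from its mirror image $\bar Z$. Otherwise some $z$ reaches $z_1$ and $\bar z$ reaches $z_2$, where each $z_j$ is $o$ or low. Then $\bar z_2$ reaches $z_1$, and $\bar z_1$ reaches $z_2$. Also each $z_j$ reaches $\bar z_j$. So $z_1,\bar z_1,z_2,\bar z_2$ lie on a closed walk, which contradicts $z_1\ne\bar z_1$.

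Put $h^*(z)=\ell-h(\bar z)$. Both $h$ and $h^*$ have all increments at least $1$. Since $h(\bar z)$ is the length of a longest path from $z$ to $\bar o$, we have $h\le h^*$. Let $\alpha$ be $0$ on $Z$, $1$ on $\bar Z$, and $\frac12$ elsewhere, and define $p^0=(1-\alpha)h+\alpha h^*$. As $\alpha$ is nondecreasing along arcs, all increments of $p^0$ are at least $1$. It is symmetric because $\alpha(\bar z)=1-\alpha(z)$, and it is pinned by the choice of $Z$.\qed
\end{proof}

We use the following theorem of Young, Tarjan and Orlin~\cite{YTO}. Given a strongly connected digraph with $n$ nodes, $m$ arcs and arc costs $c$, one can find node values $b$ in $O(nm+n^2\log n)$ operations such that the costs $c(zz')+b(z')-b(z)$ are \emph{minimum-balanced}. This means that, for every nonempty proper set of nodes, the cheapest entering arc and the cheapest leaving arc have equal cost.

Give each arc of $Q$ its $p^0$-increment as cost. Merge $o$, $\bar o$, the low components and their mirror nodes into one root, and delete loops. The resulting digraph is strongly connected. Compute $b$, normalized to vanish at the root, and put $p^*=p^0+b$. This is a pinned potential on $Q$.

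\begin{lemma}\label{lem:balance}
$p^*$ is the center of the set of all pinned potentials for the family of increments. It is symmetric, and its increments are at least $1$.
\end{lemma}

\begin{proof}
Let $p\ne p^*$ be pinned. Among the arcs whose increment changes, let $z\to z'$ have the least $p^*$-increment $a=\mu(p^*,p)$. It is not a loop of the merged digraph. In that digraph, consider the nodes reachable from $z'$ along arcs of $p^*$-increment at most $a$. This set contains $z$, since otherwise it would not be minimum-balanced. So $z\to z'$ lies on a directed cycle whose $p^*$-increments are all at most $a$.

Since $p-p^*$ vanishes on all merged nodes, the increments of $p$ and $p^*$ have the same sum on this cycle. One of them changes, so one of them decreases. Thus $\mu(p,p^*)<a$, and $p^*$ is the center.

The involution that sends $p$ to $z\mapsto\ell-p(\bar z)$ preserves the set of pinned potentials and permutes the increments. It therefore fixes the center, so $p^*$ is symmetric. Finally, the least increment of $p^*$ is at least that of $p^0$.\qed
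\end{proof}

\begin{theorem}\label{thm:main}
For every graph $G$ and every integer $1\le T\le\nu$, the nucleolus of $\Gamma^T$ can be computed deterministically with $O(nm+n^2\log n)$ arithmetic operations.
\begin{enumerate}
\item If $T<\nu$, then $\eta_i(\Gamma^T)=p^*([i])\big/\sum_{j\in V}p^*([j])$.
\item If $T=\nu$, the profit is divided equally among $A\cup C$ when this set is nonempty, and otherwise among the vertices of the largest components of $G$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $q$ be the potential corresponding to $\eta(\Gamma^T)$. The slacks whose arcs were deleted in forming $Q$ vanish on $\K_t$. So, by Lemma~\ref{lem:slack}, $q$ is the center of the least-core for the increments on $Q$. Put
\[
\varepsilon=\delta\Big/\Bigl(\beta\ell+\sum_{D\text{ low}}2k_Dh(D)\Bigr)>0 .
\]
By~\eqref{eq:norm} and Lemma~\ref{lem:balance}, $\varepsilon p^*$ belongs to the least-core, and its increments are at least $\varepsilon$. Hence all increments of $q$ are at least $\varepsilon$, and $q\ge\varepsilon h$. Now~\eqref{eq:norm} gives
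\[
\delta=\beta q(\bar o)+\sum_{D\text{ low}}2k_Dq(D)
\ge\varepsilon\Bigl(\beta\ell+\sum_{D\text{ low}}2k_Dh(D)\Bigr)=\delta .
\]
All coefficients are positive, so $q=\varepsilon h$ at $\bar o$ and at every low component. As $q$ is symmetric, $q/\varepsilon$ is pinned. If $q\ne\varepsilon p^*$, the center property of $q$ gives $\mu(q,\varepsilon p^*)>\mu(\varepsilon p^*,q)$, whereas Lemma~\ref{lem:balance}, scaled by $\varepsilon$, gives the opposite inequality. So $q=\varepsilon p^*$.

2. For $T=\nu$ the veto players are the vertices of $A\cup C$. If there are any, Proposition~\ref{prop:veto} applies. Otherwise $\D$ is the set of components of $G$, and a coalition wins exactly when it omits at most one vertex from each. Let $s$ be the largest component size. For an imputation $x$, the cheapest winning coalition receives
\[
1-\sum_D\max_{i\in D}x_i\le1-\sum_D\frac{x(D)}{|D|}\le1-\frac1s .
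\]
This bound is attainable, and only if $x$ is supported on the components of size $s$. The symmetries of the game act transitively on the vertices of these components and fix the nucleolus. This proves part 2.

It remains to bound the time for $T<\nu$. The decomposition takes $O(nm)$ steps. We have $t\le t_T$ if and only if $\tau(t)\ge T$. So $O(\log n)$ bisection steps confine $t_T$ to an interval shorter than $1/n^2$. By~\eqref{eq:t}, we then find $t_T$ by trying all $n$ denominators. Together with Lemma~\ref{lem:flow}, this uses $O(\log n)$ maximum flows whose capacities scale to integers of size $n^{O(1)}$. Each takes $O(n^{2/3}(n+m)\log^2n)$ steps~\cite{GR}, for a total of $O(nm+n^2)$. The digraph $Q$, the heights $h$ and the potential $p^0$ take linear time. One minimum-balance computation on $O(n)$ nodes and $O(n+m)$ arcs gives $p^*$.\qed
\end{proof}

\begin{example}\label{ex}
Let $G$ be the disjoint union of a triangle $D$ and six edges. Then $n=15$, $\nu=7$ and $H(t)=(1-2t)^+$. For $T=5$ we get $t_T=\frac12$. The longest path of $Q$ is $o\to D\to\bar D\to\bar o$, and $p^*$ is $1$ on the triangle and $\frac32$ on the other vertices. So the nucleolus pays $\frac1{21}$ and $\frac1{14}$, respectively. For $T\le4$ it pays $\frac1{15}$ to everyone. For $T=6$ it pays $0$ and $\frac1{12}$. The core is empty in all these cases.
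\end{example}

\section{Dependence on the Threshold}\label{sec:dep}

The changes in Example~\ref{ex} occur where the slope of $H$ changes. We show that this is the general rule. A \emph{breakpoint} is a number $t>0$ at which $H$ is not differentiable.

\begin{theorem}\label{thm:phase}
For every graph and all integers $1\le T<T'<\nu$, the following are equivalent:
\begin{enumerate}
\item $\eta(\Gamma^T)=\eta(\Gamma^{T'})$;
\item $\LC(\Gamma^T)=\LC(\Gamma^{T'})$;
\item the closed interval $[t_{T'},t_T]$ contains no breakpoint of $H$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $t=t_T$ and $t'=t_{T'}$. Assume 3. Then $H$ is affine on an open interval of positive numbers containing $t$ and $t'$. For fixed $(x,\lambda)\in\K$, the function $s\mapsto g_s(x,\lambda)$ in~\eqref{eq:g} is affine and nonnegative on this interval. If it vanishes at one point there, it vanishes at all of them. So $\K_t=\K_{t'}$. Theorem~\ref{thm:lc} gives 2, and Lemma~\ref{lem:slack} gives 1.

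Now assume 1 or 2. Then $\eta(\Gamma^T)$ lies in both least-cores, and by Lemma~\ref{lem:L} it has the same $\lambda$ in both. The proof of Theorem~\ref{thm:main} shows that its increments on $Q$ are positive. Thus a slack that vanishes at $\eta(\Gamma^T)$ vanishes on all of $\K_t$. Applying this to the slacks that define $\K_{t'}$ gives $\K_t\subseteq\K_{t'}$. The reverse inclusion is symmetric.

By~\eqref{eq:y}, the same sets $\cS$ therefore attain $H(t)$ and $H(t')$. Each of their lines agrees with $H$ at both points, so these lines all coincide. Hence $H$ is differentiable at $t$ and $t'$, and by convexity it is affine between them.\qed
\end{proof}

\begin{corollary}
On every graph, $\eta(\Gamma^T)=\eta(\Gamma^1)$ for $1\le T<2\nu/3$, and the constant $2/3$ is best possible. If $\D_1=\emptyset$, the equality holds for all $1\le T<\nu$.
\end{corollary}

\begin{proof}
For $t\ge\frac12$, the members of $\D_1$ can be dropped from any maximizing set $\cS$, so $H$ is constant there. Also $\tau(\frac12)\ge2\nu/3$, because $H\le n-2\nu$. Hence $T<2\nu/3$ implies $t_T>\frac12$, and Theorem~\ref{thm:phase} applies. For a triangle and $3j$ further disjoint edges, $j\ge1$, the threshold $T=2j+1=(2\nu+1)/3$ has $t_T=\frac12$, which is a breakpoint. If $\D_1=\emptyset$, then $H$ is constant.\qed
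\end{proof}

Bipartite graphs and graphs with a perfect matching have $\D_1=\emptyset$. So the last statement contains the independence results of~\cite{Fang} for games with an empty core.

\begin{theorem}\label{thm:count}
The maximum, over graphs with $n$ vertices, of the number of distinct vectors among $\eta(\Gamma^1),\dots,\eta(\Gamma^\nu)$ is $\Theta(n^{2/3})$.
\end{theorem}

\begin{proof}
Each linear piece of $H$ has the form $d-2tk$ with integers $0\le d,k\le n$. At a breakpoint, $d$ and $k$ drop by positive integers $a$ and $r$, and the breakpoint equals $a/(2r)$. So the pairs $(a,r)$ are distinct, and each coordinate sums to at most $n$. At most $n^{2/3}$ pairs have both entries at most $n^{1/3}$, and there are at most $2n^{2/3}$ other pairs. By Theorem~\ref{thm:phase}, each breakpoint and each open linear piece accounts for at most one nucleolus. Including $T=\nu$, there are at most $6n^{2/3}+2$.

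For the lower bound, fix an integer $s\ge3$. For each coprime pair $1\le a<r\le s$, take $r$ disjoint triangles and $r-a$ further vertices joined to all vertices of these triangles. Let $G$ be the disjoint union of these graphs and $5s^2$ single edges. It has $O(s^3)$ vertices. The triangles form $\D$, the further vertices form $A$, and $|C|=10s^2$. Hence
\[
H(t)=\sum_{(a,r)}(a-2rt)^+ .
\]
This function has $\Theta(s^2)$ breakpoints in $(0,\frac12)$, any two at least $1/(2s^2)$ apart. On a linear piece in this range, attained by $\cS$, we have
\[
-\tau'(t)=\frac{n-d(\cS)-2k(\cS)}{2(1+t)^2}=\frac{y^{\cS}(V)}{2(1+t)^2}\ge\frac{2|C|}{9}>2s^2 .
\]
So $\tau$ drops by more than $1$ between consecutive breakpoints. Each open interval between them therefore contains $t_T$ for some integer $1\le T<\nu$. By Theorem~\ref{thm:phase}, these thresholds give $\Theta(s^2)$ distinct nucleoli. Adding isolated vertices changes neither $\tau$ nor the breakpoints, so the bound holds for all large $n$.\qed
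\end{proof}

\section{TMG with Bounded Weights}\label{sec:w}

Now let the edge weights belong to $\{1,\dots,W\}$. We may assume that $T$ is an integer. Adding or deleting one vertex changes $\omega$ by at most $W$. This allows us to split the symmetric difference of two coalitions into small exchanges, however long the underlying alternating paths are.

\begin{lemma}\label{lem:exchange}
For any $S,S'\subseteq V$, the set $S\sd S'$ can be partitioned into sets $Y_1,\dots,Y_r$ of size at most $8W$ such that
\begin{enumerate}
\item $\omega(S\sd Y_j)\ge\min\{\omega(S),\omega(S')\}$ for all $j$;
\item if $\omega(S')>\omega(S)$, then $\omega(S\sd Y_j)>\omega(S)$ for some $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M$ and $M'$ be maximum weight matchings of $G[S]$ and $G[S']$. For each component $X$ of the graph $(V,M\sd M')$, including isolated vertices, put
\[
Z_X=V(X)\cap(S\sd S'),\qquad \gamma_X=w(M'\cap E(X))-w(M\cap E(X)).
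\]
A vertex of $S\sd S'$ has degree at most one in this graph, so $|Z_X|\le2$. For any set $J$ of components, let $Z_J=\bigcup_{X\in J}Z_X$. Replacing $M$ by $M'$ on these components gives a matching of $G[S\sd Z_J]$. Hence
\begin{equation}\label{eq:switch}
\omega(S\sd Z_J)\ge\omega(S)+\sum_{X\in J}\gamma_X .
\end{equation}
Taking $J=\{X\}$ gives $\gamma_X\le2W$. Exchanging the roles of $S$ and $S'$ gives $\gamma_X\ge-2W$.

The numbers $\gamma_X$ sum to $s=\omega(S')-\omega(S)$. Append $|s|$ dummy entries equal to $-\operatorname{sign}(s)$, so that the list sums to zero. A standard argument splits this list into zero-sum groups of at most $4W$ entries. Each zero entry forms its own group. Order the other entries by taking a positive one when the current partial sum is at most $0$, and a negative one otherwise. All partial sums lie in $\{-2W+1,\dots,2W\}$. If more than $4W$ entries remain, two of the first $4W+1$ partial sums coincide. Remove the entries between them as a group, and repeat.

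In each group, the entries that are not dummies sum to a number between $0$ and $s$, and these numbers add up to $s$. Let the $Y_j$ be the nonempty sets $Z_J$, where $J$ ranges over the groups without their dummies. Both assertions follow from~\eqref{eq:switch}.\qed
\end{proof}

For such a partition and every vector $x$, we have
\begin{equation}\label{eq:sum}
x(S')-x(S)=\sum_{j=1}^r\bigl(x(S\sd Y_j)-x(S)\bigr).
\end{equation}

\begin{theorem}\label{thm:weighted}
Let $\Gamma$ be a TMG on any graph, with edge weights in $\{1,\dots,W\}$ and threshold $0<T\le\omega(V)$. The least-core value, an explicit linear description of the least-core, and the nucleolus can be computed deterministically in time $n^{O(W)}$.
\end{theorem}

\begin{proof}
Weighted matching computations identify the veto players. If there are any, the least-core consists of the imputations supported on them, and Proposition~\ref{prop:veto} applies. Assume there are none.

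We first find a cheapest winning coalition for a given $x\ge0$. For $a=0,1,\dots,T$, we maintain a set $S$ that minimizes $x(S)$ subject to $\omega(S)\ge a$, starting with $S=\emptyset$. Consider the step from $a$ to $a+1\le T$. If $\omega(S)\ge a+1$, keep $S$. Otherwise let $S'$ be optimal for $a+1$, and apply Lemma~\ref{lem:exchange}. Every $S\sd Y_j$ has $\omega$ at least $a$, so every term in~\eqref{eq:sum} is nonnegative. Therefore $x(S\sd Y_j)\le x(S')$ for all $j$. One of these sets has $\omega$ at least $a+1$, and is thus optimal. So it suffices to search the sets that differ from $S$ in at most $8W$ vertices. As $T\le nW$, this takes $n^{O(W)}$ weighted matching computations in total.

This is a separation oracle for the linear program defining $\delta$. From such an oracle, the ellipsoid method computes in oracle-polynomial time the optimal value and an optimal dual solution supported on inequalities returned by the oracle~\cite[Chapter~6]{GLS}. The multipliers of the coalition constraints sum to $1$. Choose a winning coalition $S_0$ with a positive multiplier. By complementary slackness, $x(S_0)=\delta$ throughout $\LC(\Gamma)$.

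Let $\mathcal N$ be the family of winning coalitions $S$ with $|S\sd S_0|\le8W$. Apply Lemma~\ref{lem:exchange} and~\eqref{eq:sum} to $S_0$ and any winning $S'$. They express $x(S')-x(S_0)$, identically in $x$, as a sum of functions $x(S)-x(S_0)$ with $S\in\mathcal N$. Consequently
\[
\LC(\Gamma)=\{x\ge0:\ x(V)=1,\ x(S_0)=\delta,\ x(S)\ge\delta\text{ for all }S\in\mathcal N\},
\]
and the family $\{x(S)-\delta:S\in\mathcal N\}$ satisfies both conditions of Lemma~\ref{lem:center}. So the nucleolus lexicographically maximizes the sorted values of $n^{O(W)}$ explicit affine functions over an explicit polytope. The usual sequence of linear programs~\cite{MPS,KP} finds it in time polynomial in the size of this description.\qed
\end{proof}

\section{Conclusion}

We have given a combinatorial algorithm for the nucleolus of threshold cardinality matching games on all graphs. For thresholds below the matching number, one convex function determines the least-core value and the thresholds at which the nucleolus changes. Polynomial time solvability extends to integer edge weights bounded by any constant.

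Theorem~\ref{thm:weighted} is not a pseudo-polynomial bound. We leave open whether its running time can be made polynomial in both $n$ and $W$, as for weighted voting games~\cite{Pas}, or at least whether the exponent of $n$ can be made independent of $W$.

\end{document}
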